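# The price of inverse-variance weighting in factorial designs under randomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** When some factorial effects are known to be zero, a balanced two-level factorial experiment can be analyzed with inverse-variance weights, which lower the estimated variance. We ask what they do to the true randomization variance when effects vary across units. For weights over the $J$ cosets of a regular fraction, we find the largest possible ratio of the asymptotic variance to that of the saturated estimator. It is $32/27$ for two cosets and $(J+2)/4+O(1/J)$ in general. To first order, no other set of $J-1$ zero effects does worse. We then ask when the zero effects can be used without risk of loss. If the cell variances lie within a factor $4/3$, any estimator that is never worse than the saturated estimator is asymptotically equivalent to it on nondegenerate normal populations, and $4/3$ is best possible. For cosets we give an explicit threshold. Beyond it, a constrained estimator has a smaller estimated variance and a true asymptotic variance that is never larger.

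*Keywords:* admissibility; design-based inference; factorial design; generalized least squares.

## 1 Introduction

The treatment combinations (cells) of a $2^K$ design split into the $J$ cosets of a regular fraction. If the effects aliased with a target effect are zero, each coset supplies an unbiased estimate of the target. The saturated estimator averages these estimates equally. Chen (2026) proposed weighting them by inverse estimated variance, and showed that this never increases the estimated variance. With independent errors, such weights would also reduce the true asymptotic variance whenever the cosets are not equally variable. Under randomization, however, the cell means are correlated through the joint distribution of the potential outcomes, which the data do not identify.

We work in the design-based framework of Dasgupta, Pillai, and Rubin (2015). The available comparisons of true variances rely on additivity. Zhao and Ding (2023) proved a Gauss–Markov theorem for restricted least squares under constant treatment effects. Chen (2026, Corollary 1) showed that weighting helps when the aliased effects are the same for all units, and cautioned that the order of true variances can change otherwise. For finite-population moment models, Kakehi, Matsushita, and Otsu (2026) showed that the optimal weight matrix is in general infeasible, that two natural feasible choices cannot be ranked, and how to assess the sensitivity of the comparison. With independent errors, Bryan, Zhou, and Li (2024) characterized the inexact weights that are always at least as good as equal weights. To our knowledge, it is not known how much inverse-variance weighting can lose under randomization, or when the loss can be avoided.

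This article answers the first question exactly for cosets. Weighting can multiply the true variance by $32/27$ when $J=2$, and by about $J/4$ when $J$ is large, but by no more. For generalized least squares under any $r$ zero effects, the factor is at most $r/4+O(r^{1/2})$, whatever the number of factors.

The second question asks for a no-harm guarantee, like the one that Lin (2013) supplied for covariate adjustment after the critique of Freedman (2008). Here the answer has a threshold. Under mild heteroskedasticity, equal weights are exactly optimal for some population with the given cell variances, and this obstructs nonlinear estimators as well as linear ones. For two cosets with a common cell variance within each, the obstruction lasts until one variance exceeds twice the other. Beyond the threshold, we construct an estimator that gains safely and cannot itself be improved.

## 2 Setup

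### 2.1 Factorial effects

There are $N$ units, $K\geq2$ factors and $Q=2^K$ cells $z\in\mathcal Z=\{-1,+1\}^K$. Unit $i$ has fixed potential outcomes $Y_i(z)$, with population means $\overline Y(z)$. We treat functions on $\mathcal Z$ as vectors in $\mathbb R^Q$, multiply them pointwise, and write $\langle f\rangle=Q^{-1}\sum_zf(z)$.

A word $m\subseteq\{1,\ldots,K\}$ has contrast $g_m(z)=\prod_{l\in m}z_l$, and $km$ denotes the symmetric difference of $k$ and $m$. The factorial effect of a nonempty word is $\tau(m)=2\langle g_m\overline Y\rangle$. The target is $\tau(k)$.

### 2.2 Null sets and regular fractions

A *null set* $\mathcal A$ consists of $r\geq1$ nonempty words other than $k$, whose effects are assumed to be zero. Put $\mathcal H=\mathrm{span}\{g_{km}:m\in\mathcal A\}$. Every $f\in\mathcal H$ has $\langle f\rangle=0$. A *weight* is a function $\omega\in\mathbf 1+\mathcal H$.

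The main example is the *alias set* $\mathcal A=\{kw:w\in G\setminus\{\emptyset\}\}$, where $G$ is a defining contrast subgroup with $J=2^p\geq2$ words and $k\notin G$. The cosets $\mathcal C_1,\ldots,\mathcal C_J$ are the joint level sets of the contrasts $g_w$, $w\in G$. They have equal sizes, and $g_k$ sums to zero on each (Chen 2026, §S1). In this case, $\mathcal H$ consists of all functions that are constant on cosets and have average zero.

### 2.3 Design and estimators

Complete randomization assigns $N/Q\geq2$ units to each cell. Let $\widehat Y(z)$ and $s^2(z)$ be the sample mean and variance in cell $z$. For a weight $\omega$, define
$$\widehat\tau(\omega)=2\langle\omega g_k\widehat Y\rangle,\qquad \widehat v(\omega)=4\langle\omega^2s^2\rangle/N.$$

**Definition 1 (Estimators).** The saturated estimator $\widehat\tau_{\rm S}$ uses $\omega=\mathbf 1$. The weighted estimator $\widehat\tau_{\rm W}$ uses the weight $\omega_{\rm W}(s)$ that minimizes $\langle\omega^2s^2\rangle$. Their variance estimators are denoted by $\widehat v_{\rm S}$ and $\widehat v_{\rm W}$. If some $s(z)=0$, every data-dependent weight in this article is set to $\mathbf 1$.

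Thus $\widehat\tau_{\rm W}$ is feasible generalized least squares under the null set. For an alias set, it is the estimator of Chen (2026). We let $N\to\infty$ with $K$ fixed, under the following assumptions.

**Assumption 1.** $\max_{i,z}\{Y_i(z)-\overline Y(z)\}^2/N\to0$.

**Assumption 2.** The finite-population covariance matrix of the signed outcomes $\{g_k(z)Y_i(z)\}_{z\in\mathcal Z}$ converges to a matrix $\Sigma$ with positive diagonal entries $\sigma^2(z)$.

**Assumption 3.** $\tau(m)=0$ for every $m\in\mathcal A$ and every $N$.

**Lemma 1.** *Under Assumptions 1–3, let the random weight $\widehat\omega$ converge in probability to a fixed weight $\omega$. Then $\widehat\tau(\widehat\omega)-\widehat\tau(\omega)=o_P(N^{-1/2})$, and $N\widehat v(\widehat\omega)\to4\langle\omega^2\sigma^2\rangle$ in probability. Also, $N^{1/2}\{\widehat\tau(\widehat\omega)-\tau(k)\}$ converges in distribution to $\mathcal N\{0,V(\omega,\Sigma)\}$, where*
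$$V(\omega,\Sigma)=4\langle\omega^2\sigma^2\rangle-4Q^{-2}\omega^\top\Sigma\,\omega. \tag{2.1}$$

Lemma 1 follows from Li and Ding (2017), as shown in §S1 of the Supplementary Material. Write $V_{\rm S}=V(\mathbf 1,\Sigma)$ and $V_{\rm W}=V\{\omega_{\rm W}(\sigma),\Sigma\}$. The weighted estimator minimizes the first term of (2.1) and ignores the second.

## 3 Worst-case variances

For an alias set, let $a_j$ be the average of $\sigma^2(z)$ over $\mathcal C_j$. Let $\overline a$, $a_{\rm h}$, $a_{\min}$ and $a_{\max}$ be the arithmetic mean, harmonic mean, minimum and maximum of the $a_j$. Then $\omega_{\rm W}(\sigma)=a_{\rm h}/a_j$ on $\mathcal C_j$. Define
$$\rho_J=\max_{1/J\leq\lambda\leq1}\frac{J^3\lambda^2(1-\lambda)}{1+J(J-2)\lambda}. \tag{3.1}$$

**Theorem 1.** *For an alias set, under Assumptions 1–3, the following hold.*

*(i) For every sequence of populations,*
$$V_{\rm W}\leq\frac{a_{\rm h}^2}{\overline a\,a_{\min}}\,V_{\rm S}\leq\rho_JV_{\rm S}. \tag{3.2}$$

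*(ii) Suppose that the $a_j$ take at most two values. Let $(\nu_i,\alpha_i)$ take each value in $\{-1,1\}^2$ for $N/4$ units. Then the first inequality in (3.2) is an equality for*
$$Y_i(z)=\frac{a_j}{a_{\max}^{1/2}}\,g_k(z)\nu_i+\Big(a_j-\frac{a_j^2}{a_{\max}}\Big)^{1/2}\alpha_i,\qquad z\in\mathcal C_j. \tag{3.3}$$
*For a suitable choice of the $a_j$, this population has $V_{\rm W}=\rho_JV_{\rm S}>0$.*

*(iii) $\rho_2=32/27$, and $0\leq\rho_J-(J+2)/4\leq1/(J-2)$ for $J\geq4$.*

The proof is in §S2. By parts (i) and (ii), $\rho_J$ is the exact worst case for every regular fraction with $J$ cosets. Numerically, $\rho_4\approx1.61$, $\rho_8\approx2.56$ and $\rho_{16}\approx4.53$.

The middle factor in (3.2) can be estimated consistently, so the data bound the loss in a given experiment. For $J=2$ and $q=a_1/a_2\geq1$, this factor is $8q^2/(1+q)^3$. Weighting can therefore lose precisely when $1<q<2+\sqrt5$, and it can lose most at $q=2$.

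The next result covers every null set. The weights may then be negative and need not be constant on any cosets.

**Theorem 2.** *For any null set of $r$ words, under Assumptions 1–3,*
$$V_{\rm W}\leq\min\big\{r+2,\ (2+r^{1/2}/2)^2\big\}\,V_{\rm S}.$$

The proof is in §S2. The bound does not involve $K$ or the cell variances. An alias set has $r=J-1$, so Theorem 1 shows that the leading term $r/4$ cannot be reduced. A finite bound does require some balance.

**Proposition 1.** *For an alias set, let cell $z$ receive a fixed proportion $e(z)>0$ of the units, and let $\widehat\tau_{\rm W}$ minimize the corresponding estimated variance. If each coset receives a total proportion $1/J$, then $V_{\rm W}\leq\rho_JV_{\rm S}$ under Assumptions 1–3. Otherwise, some sequence of populations satisfying these assumptions has $V_{\rm S}=0<V_{\rm W}$.*

The proof is in §S2. The rest of the article concerns the balanced design.

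## 4 Safe weighting and the constrained estimator

### 4.1 Comparing estimators

Fix the cell variances $\sigma^2$. Let $\mathcal S=\mathcal S(\sigma)$ be the set of positive semidefinite matrices with this diagonal. Let $\mathcal P$ be the class of population sequences that satisfy Assumptions 1–3 with $\Sigma\in\mathcal S$.

An estimator is any sequence of measurable functions of the assignment and the observed outcomes. It may depend on $\sigma$. Its risk along a sequence in $\mathcal P$ is
$$R(\widetilde\tau)=\sup_{M>0}\,\limsup_{N\to\infty}\,\mathbb E\min\big[N\{\widetilde\tau-\tau(k)\}^2,M\big].$$
For the estimators in Lemma 1, the risk equals $V(\omega,\Sigma)$.

A *normal population* with parameters $\Sigma\in\mathcal S$ and $\mu_N\perp\mathcal H$ is given by
$$g_kY_i=\mu_N+\varepsilon_i-\overline\varepsilon,\qquad i=1,\ldots,N,$$
where $\varepsilon_1,\varepsilon_2,\ldots$ are independent $\mathcal N(0,\Sigma)$ vectors and $\overline\varepsilon$ is the mean of the first $N$. The resulting sequence belongs to $\mathcal P$ almost surely. Its limiting centered cell distributions are the same for all $\Sigma\in\mathcal S$.

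**Definition 2.** An estimator $\widehat\tau$ is *unimprovable* at $\sigma$ if the following holds. Whenever $R(\widetilde\tau)\leq R(\widehat\tau)$ throughout $\mathcal P$, we have $N^{1/2}(\widetilde\tau-\widehat\tau)\to0$ in probability under every normal population with $\mathrm{rank}\,\Sigma\geq2$. The probability is over the population and the assignment.

The conclusion is confined to normal populations because other cell distributions can exclude some matrices in $\mathcal S$, which an estimator might exploit.

Let $\mathcal S_0$ be the set of $\Sigma\in\mathcal S$ for which $\mathbf 1$ minimizes $V(\cdot,\Sigma)$ over all weights.

**Theorem 3.** *For any null set, the following hold.*

*(i) If $\mathcal S_0$ contains a matrix of rank at least two, then $\widehat\tau_{\rm S}$ is unimprovable. Also, $\mathbf 1$ is the only weight with $V(\omega,\Sigma)\leq V(\mathbf 1,\Sigma)$ for all $\Sigma\in\mathcal S$.*

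*(ii) If $\mathcal S_0$ is empty, then some weight satisfies $\max_{\Sigma\in\mathcal S}\{V(\omega,\Sigma)-V(\mathbf 1,\Sigma)\}<0$, so $\widehat\tau_{\rm S}$ is not unimprovable.*

*(iii) In the remaining case, $\mathcal S_0$ consists of a single matrix of rank one.*

The proof is in §S3. We call the case in part (iii) *exceptional*.

### 4.2 Thresholds

For an alias set, let $b_j$ be the average of the standard deviations $\sigma(z)$ over $\mathcal C_j$, and put $d_j=\overline a-a_j+b_j^2/4$.

**Assumption 4.** No $\sigma(z)$ exceeds the sum of the other standard deviations in its coset.

This holds, for example, when the cell variances are constant within cosets, in which case $b_j^2=a_j$.

**Theorem 4.** *(i) For any null set, $\widehat\tau_{\rm S}$ is unimprovable if $\max_z\sigma^2(z)\leq\frac43\min_z\sigma^2(z)$. No larger constant has this property for all $K$ and all null sets.*

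*(ii) For an alias set, $\mathcal S_0$ is empty unless*
$$\min_jd_j\geq0\quad\text{and}\quad\max_j\big|d_j^{1/2}-b_j/2\big|\leq\min_j\big(d_j^{1/2}+b_j/2\big). \tag{4.1}$$
*Under Assumption 4, (4.1) implies that $\mathcal S_0$ is nonempty. If, in addition, its second inequality is strict, then $\widehat\tau_{\rm S}$ is unimprovable.*

*(iii) For $J=2$ with $a_1\geq a_2$, under Assumption 4, $\widehat\tau_{\rm S}$ is unimprovable if and only if $a_1-a_2\leq b_1^2/2$.*

The proof is in §S4. Part (i) holds however many effects are known to be zero. Part (ii) shows that a uniform gain is available whenever $a_{\max}>4\overline a/3$, because $b_j^2\leq a_j$. With constant cell variances within cosets, part (iii) puts the threshold at $a_1=2a_2$. With independent errors, the corresponding threshold would be $a_1=a_2$.

### 4.3 The constrained estimator

We minimize the estimated variance over the weights that cannot lose.

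**Definition 3.** Fix a margin $\delta\geq0$, and let
$$F(\omega,s)=\max_{\Sigma\in\mathcal S(s)}\{V(\omega,\Sigma)-V(\mathbf 1,\Sigma)\}+\delta\langle(\omega-\mathbf 1)^2s^2\rangle,$$
where $V$ is computed with $s^2$ in place of $\sigma^2$. Let $\omega_{\rm C}(s)$ minimize $\langle\omega^2s^2\rangle$ over the weights with $F(\omega,s)\leq0$. The constrained estimator $\widehat\tau_{\rm C}$ and its variance estimator $\widehat v_{\rm C}$ use this weight.

This is a convex program, and evaluating $F$ is a semidefinite program. A positive margin is needed only to cover the exceptional case.

**Theorem 5.** *For any null set, suppose that Assumptions 1–3 hold, and that either $\delta>0$ or $\sigma$ is not exceptional. Then the following hold.*

*(i) $\widehat v_{\rm W}\leq\widehat v_{\rm C}\leq\widehat v_{\rm S}$ for every assignment.*

*(ii) $N^{1/2}\{\widehat\tau_{\rm C}-\tau(k)\}\to\mathcal N(0,V_{\rm C})$ in distribution, with $V_{\rm C}\leq V_{\rm S}$. The limit in probability of $N\widehat v_{\rm C}$ is at least $V_{\rm C}$.*

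*(iii) If $\mathcal S_0$ is empty, then $N(\widehat v_{\rm S}-\widehat v_{\rm C})$ has a positive limit, and $V_{\rm C}<V_{\rm S}$ whenever $\Sigma$ is nonsingular.*

*(iv) If $\delta=0$, then $\widehat\tau_{\rm C}$ is unimprovable.*

The proof is in §S5. By parts (i) and (ii), the Wald interval of $\widehat\tau_{\rm C}$ is asymptotically conservative and no longer than that of $\widehat\tau_{\rm S}$, and its center is asymptotically at least as precise. No additivity is assumed. For two cosets, there is a closed form.

**Proposition 2.** *Let $J=2$ and $q=a_1/a_2\geq1$. Let $\omega$ equal $1-u(q)$ on $\mathcal C_1$ and $1+u(q)$ on $\mathcal C_2$, where*
$$u(q)=\begin{cases}0,&q\leq2,\\ \big[\{2q(q-1)\}^{1/2}-2\big]/(q+1),&2<q<2+\sqrt5,\\ (q-1)/(q+1),&q\geq2+\sqrt5.\end{cases}$$
*Then $V(\omega,\Sigma)\leq V(\mathbf 1,\Sigma)$ for every $\Sigma\in\mathcal S$. If the cell variances are constant within cosets, then $\omega=\omega_{\rm C}(\sigma)$ with $\delta=0$.*

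The proof is in §S5. The rule moves continuously from equal weights to inverse-variance weights. By Lemma 1, replacing $q$ by its sample version preserves the guarantee in large samples.

## 5 Numerical illustration

We evaluate (2.1) for two populations with the same normal cell distributions. Population A is the limit of Scenario 3 of Chen (2026), with cell variances $2.21$ on $\mathcal C_1$ and $0.61$ on $\mathcal C_2$. Its aliased effect is zero for every unit. Population B has the same cell means and the covariance matrix of (3.3).

**Table 1.** Limits of $N\widehat v$ and true asymptotic variances, computed from (2.1) and Proposition 2.

| Estimator | Weight on $\mathcal C_2$ | $N\widehat v$ | $V$ in A | $V$ in B |
|---|---|---|---|---|
| $\widehat\tau_{\rm S}$ | 1.000 | 5.64 | 4.64 | 2.04 |
| $\widehat\tau_{\rm W}$ | 1.567 | 3.82 | 2.82 | 2.17 |
| $\widehat\tau_{\rm C}$ | 1.510 | 3.84 | 2.84 | 2.03 |

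The weighted estimator reports the same gain in both populations, but it loses in B. The constrained estimator keeps 99% of the gain in A and does not lose in B.

The discrepancy grows with the number of cosets. Take (3.3) with $J=16$, $a_1=1$ and all other $a_j=15$. Weighting lowers the limit of $N\widehat v$ from $56.5$ to $32$, while it raises the true variance from $3.30$ to $14.93$.

## 6 Discussion

Under randomization, inverse-variance weighting can cost a factor of about one quarter of the number of zero effects. This loss concerns the point estimate, and the intervals of Chen (2026) remain asymptotically conservative. A gain that is free of this risk requires the cell variances to differ by a definite amount.

Three questions remain open. We do not know whether the exact constant $\rho_{r+1}$ bounds the loss for every null set of $r$ words. We have not determined how much can be gained from nonnormal cell distributions. Our results also leave aside the small-sample cost of estimating the weights.

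# Supplementary Material

## S1 Geometry of the variance

Put $D=\mathrm{diag}(\sigma^2)$ and $\Omega=QD-\Sigma$, so that $V(\omega,\Sigma)=4Q^{-2}\omega^\top\Omega\omega$. We use this formula for all $\omega\in\mathbb R^Q$. It is affine in $\Sigma\in\mathcal S$.

The matrices in $\mathcal S$ are exactly the Gram matrices of Euclidean vectors $\xi(z)$ with lengths $|\xi(z)|=\sigma(z)$. In these terms,
$$V(\omega,\Sigma)/4=\langle|\omega\xi|^2\rangle-|\langle\omega\xi\rangle|^2=\min_y\langle|\omega\xi-y|^2\rangle. \tag{S1.1}$$
Write $\overline\xi=\langle\xi\rangle$. For an alias set, let $\overline\xi_j$ be the average of $\xi$ over $\mathcal C_j$, so that $|\overline\xi_j|\leq b_j$.

We also use the elementary polygon criterion. Nonnegative numbers are the lengths of planar vectors with sum zero if and only if none exceeds the sum of the others.

**Lemma S1.** *(i) $\Omega$ is positive semidefinite, and it is nonsingular if and only if $\mathrm{rank}\,\Sigma\geq2$.*

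*(ii) A weight $\omega$ minimizes $V(\cdot,\Sigma)$ if and only if $\Omega\omega\perp\mathcal H$. In particular, $\mathcal S_0$ is convex, and*
$$\Sigma\in\mathcal S_0\iff\sigma^2-\xi^\top\overline\xi\perp\mathcal H. \tag{S1.2}$$

*(iii) The midpoint of two distinct matrices in $\mathcal S$ has rank at least two.*

*Proof.* Write $\Omega=D^{1/2}(QI-C)D^{1/2}$, where the correlation matrix $C$ has trace $Q$. The largest eigenvalue of $C$ is at most $Q$, with equality exactly at rank one. This gives (i).

Part (ii) is the first-order condition for a convex quadratic, together with $\Omega\mathbf 1/Q=\sigma^2-\xi^\top\overline\xi$.

For (iii), if a sum of two positive semidefinite matrices has rank one, both are multiples of it. Equal diagonals then make them equal. ∎

*Proof of Lemma 1.* Under Assumptions 1 and 2, Li and Ding (2017, Theorem 5 and Proposition 3) give $N^{1/2}g_k(\widehat Y-\overline Y)\to\mathcal N(0,\Omega)$ in distribution and $s^2\to\sigma^2$ in probability. Assumption 3 states that $g_k\overline Y\perp\mathcal H$. Hence every weight, random or not, satisfies
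$$\widehat\tau(\widehat\omega)-\tau(k)=2\langle\widehat\omega g_k(\widehat Y-\overline Y)\rangle.$$
Slutsky's theorem completes the proof. ∎

The map $\omega_{\rm W}(s)$ is continuous at positive $s$, so Lemma 1 applies to $\widehat\tau_{\rm W}$.

## S2 Proofs of Theorems 1 and 2 and Proposition 1

### S2.1 Proof of Theorem 1

For part (i), let $\omega=\omega_{\rm W}(\sigma)$. Then $0<\omega\leq a_{\rm h}/a_{\min}$, $\langle\omega\sigma^2\rangle=a_{\rm h}$ and $\langle1/\omega\rangle=\overline a/a_{\rm h}$. By (S1.1), for every vector $y$,
$$\frac{V_{\rm W}}4\leq\frac{a_{\rm h}}{a_{\min}}\Big\langle\frac{|\omega\xi-y|^2}{\omega}\Big\rangle=\frac{a_{\rm h}}{a_{\min}}\Big(a_{\rm h}-2y^\top\overline\xi+\frac{\overline a}{a_{\rm h}}|y|^2\Big).$$
At $y=(a_{\rm h}/\overline a)\overline\xi$, the last bracket equals $(a_{\rm h}/\overline a)(\overline a-|\overline\xi|^2)=(a_{\rm h}/\overline a)V_{\rm S}/4$. This proves the first inequality.

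For the second, put $\lambda_j=a_{\rm h}/(Ja_j)$ and $\lambda=\max_j\lambda_j$. The $\lambda_j$ sum to one, and $a_{\rm h}/a_{\min}=J\lambda$. The Cauchy–Schwarz inequality, applied to the other $J-1$ terms, gives
$$\frac{\overline a}{a_{\rm h}}=\frac1{J^2}\sum_j\frac1{\lambda_j}\geq\frac1{J^2}\Big\{\frac1\lambda+\frac{(J-1)^2}{1-\lambda}\Big\}=\frac{1+J(J-2)\lambda}{J^2\lambda(1-\lambda)}. \tag{S2.1}$$
Therefore $a_{\rm h}^2/(\overline a\,a_{\min})\leq\rho_J$.

For part (iii), when $J=2$, the function in (3.1) is $8\lambda^2(1-\lambda)$, with maximum $32/27$ at $\lambda=2/3$. When $J\geq4$, its value at $\lambda=1/2$ is $J^3/\{4(J^2-2J+2)\}\geq(J+2)/4$. It is everywhere at most
$$\frac{J^2\lambda(1-\lambda)}{J-2}\leq\frac{J+2}4+\frac1{J-2}.$$

For part (ii), the population (3.3) is bounded, has zero cell means, and has $\sigma^2=a_j$ on $\mathcal C_j$. It satisfies Assumptions 1–3. Since $g_k$ sums to zero on each coset, $\overline\xi_j=(a_j/a_{\max}^{1/2},0)$. By (S1.1),
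$$V_{\rm S}=4\overline a\,(1-\overline a/a_{\max}),\qquad V_{\rm W}=4a_{\rm h}(1-a_{\rm h}/a_{\max}).$$
Let $\pi$ be the proportion of cosets with $a_j=a_{\min}$. Then
$$a_{\max}-\overline a=\pi(a_{\max}-a_{\min}),\qquad a_{\max}-a_{\rm h}=\pi(a_{\max}-a_{\min})\,a_{\rm h}/a_{\min},$$
which gives equality in the first inequality.

Finally, let $\lambda$ attain (3.1). Since $\rho_J>1$, we have $1/J<\lambda<1$. Take $a_1=1/\lambda$ and $a_j=(J-1)/(1-\lambda)$ for $j\geq2$. Then (S2.1) is an equality and $V_{\rm S}>0$. ∎

### S2.2 Proof of Theorem 2

Give vector-valued functions on $\mathcal Z$ the inner product $(\phi,\phi')=\langle\phi^\top\phi'\rangle$ and the norm $\|\cdot\|$. Write $\omega=\omega_{\rm W}(\sigma)=\mathbf 1+f$. We may assume that $f\neq0$.

The minimizing property of $\omega$ gives $\langle\omega f\sigma^2\rangle=0$, that is, $(\xi+f\xi,f\xi)=0$. With $\psi=f\xi/\|f\xi\|$ and $\beta=(\xi,\psi)$, it follows that
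$$\omega\xi=\xi-\beta\psi. \tag{S2.2}$$
If $\overline\xi=0$, then $V_{\rm W}/4\leq\|\omega\xi\|^2\leq\|\xi\|^2=V_{\rm S}/4$. Otherwise, rescale so that $|\overline\xi|=1$. Put $\eta=\xi-\overline\xi$, $\theta=\|\eta\|$ and $\gamma=(\overline\xi,\psi)$. Then $V_{\rm S}=4\theta^2$ and $|\gamma|\leq1$.

Let $f_0=\langle f^2\rangle^{1/2}$. The function $f$ is a combination of $r$ orthonormal contrasts with values $\pm1$, so $\max|f|\leq r^{1/2}f_0$. Hence
$$\|f\xi\|\geq\|f\overline\xi\|-\|f\eta\|\geq f_0(1-r^{1/2}\theta).$$
Since $\langle f\rangle=0$, we also have $|\gamma|\,\|f\xi\|=|(f\overline\xi,\eta)|\leq f_0\theta$. Together these give
$$|\gamma|\leq\theta(1+r^{1/2}|\gamma|). \tag{S2.3}$$

For the first bound, (S1.1) and (S2.2) give
$$\frac{V_{\rm W}}4\leq\|\omega\xi\|^2-(\omega\xi,\overline\xi)^2=1+\theta^2-\beta^2-(1-\beta\gamma)^2\leq\theta^2+\frac{\gamma^2}{1+\gamma^2},$$
where the last step maximizes over $\beta$. By (S2.3) and $(1+r^{1/2}|\gamma|)^2\leq(1+r)(1+\gamma^2)$, this is at most $(r+2)\theta^2$.

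For the second bound, (S2.2) can be written as
$$\omega\xi-(1-\gamma^2)\overline\xi=\gamma(\gamma\overline\xi-\psi)+\{\eta-(\eta,\psi)\psi\}.$$
The first term has norm $|\gamma|(1-\gamma^2)^{1/2}$, and the second has norm at most $\theta$. By (S1.1) and (S2.3),
$$(V_{\rm W}/4)^{1/2}\leq\theta(1+r^{1/2}|\gamma|)(1-\gamma^2)^{1/2}+\theta\leq\theta(2+r^{1/2}/2).\qquad∎$$

### S2.3 Proof of Proposition 1

For proportions $e$, the same results of Li and Ding (2017) give
$$V(\omega,\Sigma)/4=\langle\omega^2\sigma^2/(Qe)\rangle-|\langle\omega\xi\rangle|^2.$$
The limiting weight of $\widehat\tau_{\rm W}$ is proportional to $1/a_j'$, where $a_j'$ is the average of $\sigma^2/(Qe)$ over $\mathcal C_j$.

Suppose that $Qe$ averages to one on each coset. The Cauchy–Schwarz inequality gives $|\overline\xi_j|^2\leq b_j^2\leq a_j'$. Define
$$\xi'(z)=\big(\overline\xi_j,\ g_k(z)(a_j'-|\overline\xi_j|^2)^{1/2}\big),\qquad z\in\mathcal C_j.$$
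These vectors have squared lengths $a_j'$ and coset averages $(\overline\xi_j,0)$. Every weight therefore has the same variance as in the balanced design with vectors $\xi'$, and Theorem 1 applies.

Otherwise, take $Y_i=g_kQe\,\nu_i$, with bounded, centered $\nu_i$ of limiting variance one. Then $\xi=Qe$ is scalar, and $V/4=\sum_ze\omega^2-(\sum_ze\omega)^2$, which vanishes only for constant $\omega$. The $a_j'$ are the coset averages of $Qe$ and are not all equal. Hence $V_{\rm S}=0<V_{\rm W}$. ∎

## S3 Proof of Theorem 3

### S3.1 An admissibility lemma

The next proof adapts the local admissibility argument of Hájek (1972). It uses the classical fact that $T\sim\mathcal N(t,v)$, with $v$ known, is admissible for $t\in\mathbb R$ under squared error (Blyth 1951).

**Lemma S2.** *If a weight $\omega$ minimizes $V(\cdot,\Sigma_0)$ for some $\Sigma_0\in\mathcal S$ of rank at least two, then $\widehat\tau(\omega)$ is unimprovable.*

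*Proof.* Let $R(\widetilde\tau)\leq V(\omega,\Sigma)$ throughout $\mathcal P$, and fix a sequence $\mu_N\perp\mathcal H$. The data are equivalent to the pair $(X_N,U_N)$, where $X_N=N^{1/2}(g_k\widehat Y-\mu_N)$ and $U_N$ consists of the assignment and the within-cell residuals.

*Step 1: the law of the data.* Consider the normal population with parameters $\Sigma$ and $\mu_N+N^{-1/2}h$, where $h\perp\mathcal H$. Condition on the assignment, and let $\widehat\varepsilon(z)$ be the mean of $\varepsilon_i(z)$ over the units in cell $z$. Then $X_N=h+N^{1/2}(\widehat\varepsilon-\overline\varepsilon)$, with
$$N\,\mathrm{cov}(\widehat\varepsilon)=QD,\qquad N\,\mathrm{cov}(\widehat\varepsilon,\overline\varepsilon)=N\,\mathrm{cov}(\overline\varepsilon)=\Sigma.$$
Up to sign, the residual of unit $i$ in cell $z$ is $\varepsilon_i(z)-\widehat\varepsilon(z)$. It is uncorrelated with both $\widehat\varepsilon$ and $\overline\varepsilon$. Thus $X_N\sim\mathcal N(h,\Omega)$ exactly, independently of $U_N$, and the law of $U_N$ depends on the parameters only through $\sigma$.

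*Step 2: a one-parameter family.* Let $\Omega_0=QD-\Sigma_0$, which is nonsingular. Put
$$c=2\omega/Q,\qquad v=c^\top\Omega_0c=V(\omega,\Sigma_0),\qquad h_0=\Omega_0c/v.$$
By Lemma S1(ii), $h_0\perp\mathcal H$. Let $\mathbb P_t$ refer to the normal population with $\Sigma_0$ and $h=th_0$. Since $c^\top h_0=1$, its target is $c^\top\mu_N+N^{-1/2}t$. Define
$$T_N=c^\top X_N=N^{1/2}\{\widehat\tau(\omega)-c^\top\mu_N\},\qquad\widetilde T_N=N^{1/2}(\widetilde\tau-c^\top\mu_N).$$
By Step 1, $T_N\sim\mathcal N(t,v)$ under $\mathbb P_t$. The likelihood ratio of the data with respect to $\mathbb P_0$ is $L_t(T_N)=\exp\{(tT_N-t^2/2)/v\}$.

Almost every normal population belongs to $\mathcal P$. The reverse Fatou lemma therefore gives, for all $t$ and $M$,
$$\limsup_{N\to\infty}\mathbb E_0\big[L_t(T_N)\min\{(\widetilde T_N-t)^2,M\}\big]\leq v. \tag{S3.1}$$

*Step 3: the limit.* Taking $t=0$ in (S3.1) shows that $\widetilde T_N$ is tight under $\mathbb P_0$. Let $(T,\widetilde T)$ be any subsequential limit in distribution of $(T_N,\widetilde T_N)$. The integrand in (S3.1) is continuous and nonnegative. Passing to the limit and then letting $M\to\infty$ gives $\mathbb E\{L_t(T)(\widetilde T-t)^2\}\leq v$. With $\varphi(T)=\mathbb E(\widetilde T\mid T)$, this reads
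$$\mathbb E\Big(L_t(T)\big[\{\varphi(T)-t\}^2+\mathrm{var}(\widetilde T\mid T)\big]\Big)\leq v\qquad\text{for all }t.$$
Thus $\varphi(T)$ estimates a normal mean with risk at most $v$ everywhere. It must equal $T$ almost surely, since otherwise $\{\varphi(T)+T\}/2$ would strictly dominate $T$. The conditional variance then vanishes, so $\widetilde T=T$. Hence $\widetilde T_N-T_N\to0$ in $\mathbb P_0$-probability.

*Step 4: other covariance matrices.* Let $\mathbb P'$ refer to the normal population with $\mu_N$ and any $\Sigma\in\mathcal S$ of rank at least two. By Step 1, its likelihood ratio with respect to $\mathbb P_0$ is $\Lambda(X_N)$, where $\Lambda$ is the ratio of the $\mathcal N(0,\Omega)$ and $\mathcal N(0,\Omega_0)$ densities. For any event $E_N$ determined by the data,
$$\mathbb P'(E_N)\leq M\,\mathbb P_0(E_N)+\mathbb P'\{\Lambda(X_N)>M\}.$$
The last term does not depend on $N$ and tends to zero as $M\to\infty$. Therefore $\widetilde T_N-T_N\to0$ in $\mathbb P'$-probability. ∎

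### S3.2 Proof of parts (i)–(iii)

For part (i), let $\Sigma_0\in\mathcal S_0$ have rank at least two, and apply Lemma S2 with $\omega=\mathbf 1$. For nonzero $f\in\mathcal H$, Lemma S1 also gives
$$V(\mathbf 1+f,\Sigma_0)-V(\mathbf 1,\Sigma_0)=V(f,\Sigma_0)>0.$$

For part (ii), the projections of $\Omega\mathbf 1$ onto $\mathcal H$, as $\Sigma$ ranges over $\mathcal S$, form a compact convex set that omits zero. By strict separation, some $f\in\mathcal H$ has $Q^{-2}f^\top\Omega\mathbf 1\leq-1$ for all $\Sigma\in\mathcal S$. For $t>0$,
$$V(\mathbf 1+tf,\Sigma)-V(\mathbf 1,\Sigma)\leq-8t+4t^2\langle f^2\sigma^2\rangle, \tag{S3.2}$$
which is negative for small $t$.

Part (iii) follows from the convexity of $\mathcal S_0$ and Lemma S1(iii). ∎

## S4 Proof of Theorem 4

We begin with part (ii). For an alias set, (S1.2) says that $a_j-\overline\xi_j^\top\overline\xi$ is the same for all $j$. Averaging over $j$ identifies the common value. With $t=|\overline\xi|$, the condition becomes
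$$\overline\xi_j^\top\overline\xi=a_j-\overline a+t^2,\qquad j=1,\ldots,J. \tag{S4.1}$$
Since $|\overline\xi_j|\leq b_j$, it implies
$$|a_j-\overline a+t^2|\leq b_jt,\qquad j=1,\ldots,J. \tag{S4.2}$$
The $j$th inequality is equivalent to $(t-b_j/2)^2\leq d_j\leq(t+b_j/2)^2$. For $t\geq0$, this means that $d_j\geq0$ and $|d_j^{1/2}-b_j/2|\leq t\leq d_j^{1/2}+b_j/2$. Hence (S4.2) has a solution $t\geq0$ exactly when (4.1) holds.

Conversely, suppose that Assumption 4 holds. By the polygon criterion, there are planar vectors $\zeta(z)$ of lengths $\sigma(z)$ that sum to zero on each coset. For any $\theta_j\in[-1,1]$, the vectors
$$\xi(z)=\big(\theta_j\sigma(z),\ (1-\theta_j^2)^{1/2}\zeta(z)\big),\qquad z\in\mathcal C_j, \tag{S4.3}$$
have lengths $\sigma(z)$ and coset averages $(\theta_jb_j,0,0)$. Given a solution $t$ of (S4.2), take $\theta_j=(a_j-\overline a+t^2)/(b_jt)$ if $t>0$, and $\theta_j=0$ if $t=0$. Then $\overline\xi=(t,0,0)$ and (S4.1) holds, so $\mathcal S_0$ is nonempty.

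If the second inequality in (4.1) is strict, at least two values of $t$ are available. They give distinct matrices, because $t^2=Q^{-2}\mathbf 1^\top\Sigma\mathbf 1$. Their midpoint has rank at least two, and Theorem 3(i) applies.

For part (iii), when $J=2$, (S1.2) reduces to
$$2(a_1-a_2)=|\overline\xi_1|^2-|\overline\xi_2|^2.$$
If $2(a_1-a_2)>b_1^2$, this is impossible, and Theorem 3(ii) applies. Otherwise, use (S4.3) with $\theta_1^2=2(a_1-a_2)/b_1^2$ and $\theta_2=0$, and move the vectors of the two cosets into orthogonal subspaces. This gives a matrix in $\mathcal S_0$ of rank at least two.

For part (i), rescale so that $3/4\leq\sigma^2\leq1$. Put $A=\langle\sigma^2\rangle$ and $x=2(\sigma^2-A)+1/2$. Then $0\leq x\leq2\sigma^2-1\leq\sigma$, so $y=(\sigma^2-x^2)^{1/2}$ takes values in $[0,1]$. Since
$$\langle(\sigma^2-A)^2\rangle\leq\langle(\sigma^2-3/4)^2\rangle\leq(A-3/4)/4,$$
we have $\langle y^2\rangle=A-1/4-4\langle(\sigma^2-A)^2\rangle\geq1/2$. Consequently,
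$$\sum_zy(z)\geq Q/2\geq2\geq2\max_zy(z).$$
By the polygon criterion, there are planar vectors $\zeta(z)$ of lengths $y(z)$ with sum zero. Take $\xi=(x,\zeta)$. Then $|\xi|=\sigma$ and $\overline\xi=(1/2,0,0)$, so $\sigma^2-\xi^\top\overline\xi=A-1/4$ is constant. Thus (S1.2) holds for every null set. The rank is at least two, because $\overline\xi\neq0$ and $\zeta$ is not identically zero. Theorem 3(i) applies.

To see that $4/3$ is best possible, take an alias set with $\sigma^2=q>4/3$ on $\mathcal C_1$ and $\sigma^2=1$ elsewhere. Then $d_1=1+(q-1)/J-3q/4$ is negative for large $J$. By part (ii), $\mathcal S_0$ is empty. ∎

## S5 Proofs of Theorem 5 and Proposition 2

### S5.1 Proof of Theorem 5

The function $F$ is convex in $\omega$. It is jointly continuous, because its maximum can be taken over the fixed compact set of correlation matrices. The weight $\mathbf 1$ is always feasible, and the objective is strictly convex and coercive. Hence $\omega_{\rm C}(s)$ exists and is unique, and part (i) follows.

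For part (ii), we show that $\omega_{\rm C}$ is continuous at $\sigma$. At $\sigma$, either the feasible set is $\{\mathbf 1\}$, or some weight $\omega_0$ has $F(\omega_0,\sigma)<0$. For $\delta>0$, this follows from the strict convexity of $F$. For $\delta=0$, it follows from Theorem 3, since $\sigma$ is not exceptional.

Let $s_n\to\sigma$. The weights $\omega_n=\omega_{\rm C}(s_n)$ are bounded, because $\langle\omega_n^2s_n^2\rangle\leq\langle s_n^2\rangle$. Any limit point $\omega'$ is feasible at $\sigma$, which settles the first case. In the second case, for $0<t<1$, the weight $\omega^t=(1-t)\omega_{\rm C}(\sigma)+t\omega_0$ is strictly feasible at $\sigma$. It is therefore feasible at $s_n$ for large $n$, and so
$$\langle(\omega')^2\sigma^2\rangle\leq\langle(\omega^t)^2\sigma^2\rangle.$$
Letting $t\to0$ and using uniqueness gives $\omega'=\omega_{\rm C}(\sigma)$.

Lemma 1 now applies with $\omega_*=\omega_{\rm C}(\sigma)$. Feasibility gives $V_{\rm C}=V(\omega_*,\Sigma)\leq V_{\rm S}$, and (2.1) gives $V_{\rm C}\leq4\langle\omega_*^2\sigma^2\rangle$.

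For part (iii), note that $D\in\mathcal S$ and
$$V(\omega,D)=4(1-1/Q)\langle\omega^2\sigma^2\rangle. \tag{S5.1}$$
Thus $\omega_*$ minimizes $V(\cdot,D)$ over the feasible set. By (S3.2), for small $t>0$, the weight $\mathbf 1+tf$ is feasible and has $V(\mathbf 1+tf,D)<V(\mathbf 1,D)$. Hence $V(\omega_*,D)<V(\mathbf 1,D)$, which gives the first claim by (S5.1). A nonsingular $\Sigma\in\mathcal S$ can be written as $\kappa D+(1-\kappa)\Sigma'$, with $0<\kappa<1$ and $\Sigma'\in\mathcal S$. Since $V$ is affine in $\Sigma$,
$$V_{\rm S}-V_{\rm C}\geq\kappa\{V(\mathbf 1,D)-V(\omega_*,D)\}>0.$$

For part (iv), Lemma 1 shows that it suffices to treat $\widehat\tau(\omega_*)$. In the case of Theorem 3(i), $\omega_*=\mathbf 1$, and that theorem applies. Otherwise, there is a strictly feasible weight. By Lagrange duality, there is then an $\ell\geq0$ such that $\omega_*$ minimizes, over all weights,
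$$\max_{\Sigma\in\mathcal S}\big[V(\omega,D)+\ell\{V(\omega,\Sigma)-V(\mathbf 1,\Sigma)\}\big].$$
The bracket is continuous, convex in $\omega$, and affine in $\Sigma$ on a compact convex set. By the minimax theorem (Sion 1958), $\omega_*$ minimizes the bracket for some fixed $\Sigma'\in\mathcal S$. It therefore minimizes $V(\cdot,\Sigma_0)$ for the nonsingular matrix $\Sigma_0=(D+\ell\Sigma')/(1+\ell)\in\mathcal S$. Lemma S2 completes the proof. ∎

### S5.2 Proof of Proposition 2

Rescale so that $a_1=1$ and $a_2=1/q$. Let $\omega$ take the values $1-u$ and $1+u$, with $u\geq0$. By (S1.1),
$$\frac{V(\omega,\Sigma)-V_{\rm S}}4=-u\Big(1-\frac1q\Big)+\frac{u^2}2\Big(1+\frac1q\Big)+\frac u2\big(|\overline\xi_1|^2-|\overline\xi_2|^2\big)-\frac{u^2}4|\overline\xi_1-\overline\xi_2|^2.$$
The sum of the last two terms is largest at $\overline\xi_2=u\overline\xi_1/(2+u)$, where it equals $u|\overline\xi_1|^2/(2+u)$. Since $|\overline\xi_1|\leq1$,
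$$V(\omega,\Sigma)-V_{\rm S}\leq\frac{2u}{2+u}\,B(u),\qquad B(u)=\frac{(2+u)^2}q+u^2-2. \tag{S5.2}$$

The function $B$ is increasing for $u\geq0$. If $q\leq2$, it is positive for all $u>0$. If $q>2$, its positive root is $u_0=[\{2q(q-1)\}^{1/2}-2]/(q+1)$. The inverse-variance weight corresponds to $u_{\rm W}=(q-1)/(q+1)$, and $u_{\rm W}\leq u_0$ exactly when $q\geq2+\sqrt5$. Thus $u(q)=0$ for $q\leq2$, and $u(q)=\min(u_0,u_{\rm W})$ for $q>2$. In both cases, (S5.2) gives $V(\omega,\Sigma)\leq V_{\rm S}$.

Now let the cell variances be constant within cosets. If $q\geq2+\sqrt5$, the unconstrained minimizer $u_{\rm W}$ is feasible, so it gives $\omega_{\rm C}(\sigma)$.

If $q<2+\sqrt5$ and $0\leq u\leq1$, then $u/(2+u)\leq1/3<q^{-1/2}=b_2$. The construction (S4.3) therefore attains equality in (S5.2), and no $u\in(u(q),1]$ is feasible. The feasible set is an interval containing $[0,u(q)]$, so $u(q)$ is its right endpoint. The objective is a convex quadratic with minimum at $u_{\rm W}\geq u(q)$. Hence the constrained minimizer is $u(q)$. ∎
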